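# Posting Prices for Many Items with Unknown Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A seller has one copy of each of $m$ items. Every day brings a fresh group of independent buyers, drawn from the same unknown distributions. The seller posts prices and observes only purchases. He knows that no single item is worth more than $h$, and that the optimal expected welfare $W$ of one day's buyers is at least $1$. We determine how many days he needs, in the worst case, to earn any fixed fraction of $W$ below one (say 99%) as revenue. The answer is $\Theta(\log h+\log m)$ for additive or submodular buyers, and $\Theta(\log h+\log^2 m)$ for XOS or subadditive buyers. The upper bounds allow arbitrary correlation across items and use one falling price for all items, restarted at most once. The lower bounds hold for every adaptive and randomized choice of menus of bundle prices. We also show that one day suffices for a constant fraction of $W$ if there are at least polylogarithmically many i.i.d. buyers who have independent monotone hazard rate item values and are additive subject to a matroid constraint.

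**Keywords:** posted prices, combinatorial auctions, prior-independent mechanisms, competition complexity.

## 1 Introduction

A seller who does not know the distribution of demand has two ways to make up for it. One is to learn the distribution from bids, samples or repeated sales. The other, going back to Bulow and Klemperer [9], is to rely on competition among additional buyers. A seller who posts prices for one-of-a-kind goods has little chance to learn, because the first acceptance of an offer removes the good from the market.

Babaioff, Blumrosen, Dughmi and Singer [2] studied such a seller, with one item and i.i.d. values in $[1,h]$. They proved that he must lose a factor of $\Omega(\log h/\log\log h)$ in general. They also proved that a geometrically falling price loses only a constant factor when the distribution has a monotone hazard rate (MHR) and there are enough buyers. Their positive proof suggests measuring the cost of ignorance in buyers: about $\log h$ times as many buyers make up for not knowing the distribution, and MHR makes this factor affordable.

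We ask what this cost is in a combinatorial market. There are $m$ different items, and each buyer has a subadditive valuation over bundles. Buyers are independent, but they need not be identically distributed, and a buyer's values for different items may be correlated. A fresh copy of the buyer population arrives each day. Buyers cannot choose when to arrive, and the stock is never replenished. We call a market *$h$-bounded* if no single item is worth more than $h$ and one day's optimal expected welfare $W$ is at least $1$. The seller's target is to earn nearly $W$. This is the full surplus of one day, so it bounds the one-day revenue of every individually rational auction.

There are reasons to doubt that polylogarithmically many days can suffice. Each item has its own unknown price scale. Buyers may pass over a well-priced item because another is a bargain. Repeating an approximately optimal mechanism does not help by itself, since an item sold too cheaply is gone. Our first result is negative, and it applies to sellers who may post an arbitrary price for every bundle.

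**Theorem:** *Fix $\alpha>0$. To earn $\alpha W$ on all $h$-bounded markets, a seller who posts adaptive, randomized menus of bundle prices needs $\Omega(\log h+\log m)$ days for additive buyers and $\Omega(\log h+\log^2m)$ days for XOS buyers, in the worst case over the number of buyers.*

This holds for i.i.d. buyers. It continues to hold if $W$ is replaced by the one-day revenue of static item prices chosen with knowledge of the distribution. The delay is therefore caused by ignorance, and not by the strength of the benchmark. The proof shows that, from the viewpoint of one item, any adaptive sequence of menus acts as a sequence of posted prices chosen without regard to that item's value.

Our main positive result matches both bounds, using no bundles and no item-specific prices.

**Theorem:** *Fix $\epsilon>0$. A deterministic mechanism that posts one price per day, common to all items, earns $(1-\epsilon)W$ on every $h$-bounded subadditive market in $O(\log h+\log^2m)$ days. For submodular buyers, a fixed geometric schedule does so in $O(\log h+\log m)$ days.*

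These mechanisms do not need to know the number of buyers. The proof rests on one inequality. If the price falls by a $\delta$ fraction per day, then a buyer's expected utility on any day is at most $\delta$ times the expected revenue collected so far from buyers of her kind. A slowly falling price thus leaves few bargains, whatever the pattern of substitution.

Finally, we extend the MHR theorem of [2] to many items, with no additional buyers.

**Theorem:** *Consider an $h$-bounded market of $n\ge\max\{n_0,\log^5(hm)\}$ i.i.d. buyers, where $n_0$ is an absolute constant. Suppose that item values are independent and MHR, and that buyers are additive subject to an unknown matroid constraint. Then a randomized mechanism that posts an item price and an entry fee earns $\Omega(W)$ in one day.*

This includes unit-demand buyers and permits $m$ to be far larger than $n$.

**Related Work:** The closest earlier result is due to Chakraborty, Huang and Khanna [12], who build on Balcan, Blum and Mansour [5]. Given a constant-factor estimate of the optimal welfare, they earn an $\Omega(1/\log^2m)$ fraction of it from subadditive buyers. One of their mechanisms, for random arrival order, uses a falling uniform price. They prove a lower bound of $\Omega((\log m/\log\log m)^2)$ on the ratio of *uniform* prices. Our upper bound recovers almost all of the benchmark, and our lower bound covers all menus. Balcan and Constantin [6] study pricing over several days with unlimited supply. The identity between utility and the integral of demand, which underlies Lemma 9, was used for pricing in [5, 12, 14]. We combine it with independent copies of the buyers, as is common for prophet inequalities [17].

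Multi-item versions of the Bulow–Klemperer theorem include [15, 16, 10]. They treat additive or constrained-additive buyers with independent items, and compete with the optimal revenue. Their prior-independent results assume regularity and collect bids. In that setting Cai and Saxena [10] need only a constant factor more buyers. To our knowledge, no earlier result extracts nearly the full surplus from subadditive buyers with correlated items using polylogarithmically many copies of the market. The model of repeated copies appears for prophet inequalities in [8].

Learning from purchases is effective when supply is large [3, 4]. With unit supply, samples from the distribution allow approximately optimal posted prices for revenue [1, 11] and for welfare [18]. Our mechanisms use no samples. Combining item prices with entry fees is standard when the distributions are known [13], and our use of the correlation gap follows Yan [19].

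Section 2 gives the model. Section 3 proves the lower bounds and Section 4 the matching upper bounds. Section 5 treats MHR distributions.

## 2 Preliminaries

Throughout, $m,h\ge2$ and $\log$ has base $2$. A valuation is a monotone function $v:2^{[m]}\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. For a vector $x$ we write $x(S)=\sum_{j\in S}x_j$, and we put $v(S\mid T)=v(S\cup T)-v(T)$. A valuation is:

- *additive* if $v(S)=x(S)$ for some $x\ge0$;
- *submodular* if $v(\{j\}\mid T)$ is non-increasing in $T$;
- *XOS* if it is a maximum of additive valuations;
- *subadditive* if $v(S\cup T)\le v(S)+v(T)$.

Each class is contained in the next.

A *market* is a list $F=(F_1,\dots,F_n)$ of distributions over valuations. We use two benchmarks.

- $W(F)$ is the expected maximum of $\sum_i v_i(O_i)$ over disjoint bundles $O_1,\dots,O_n$, where the $v_i\sim F_i$ are independent.
- $R^{st}(F)$ is the supremum, over fixed item prices, of the expected revenue from these $n$ buyers arriving in sequence. Clearly $R^{st}(F)\le W(F)$.

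The market is *$h$-bounded* if $W(F)\ge1$ and almost surely $v_i(\{j\})\le h$ for all $i,j$.

On each of $K$ days, one fresh buyer from each $F_i$ arrives, in an arbitrary order fixed in advance. Before each arrival, a *posted-menu mechanism* assigns a price $c(S)\in[0,\infty]$ to every set $S$ of unsold items, with $c(\emptyset)=0$. The menu may depend on $n,m,h,K$, on random coins, and on all earlier purchases. Lotteries are not offered for sale. The buyer takes a bundle maximizing $v(S)-c(S)$ and leaves. We write $\mathrm{Rev}$ for the expected total revenue.

Our upper bounds hold however ties are broken. In the lower bounds the seller may attach to each menu an order of the bundles, and the buyer takes the first maximizer.

## 3 A lower bound for posted menus

**Theorem 1.** *For every $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. Suppose that for every $n$, some $K$-day posted-menu mechanism earns at least $\alpha R^{st}(F)$ on every $h$-bounded market $F$ of $n$ i.i.d. additive buyers. Then $K\ge c_\alpha(\log h+\log m)$. If the same holds for XOS buyers, then $K\ge c_\alpha(\log h+\log^2m)$.*

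We first deal with $h$, and then construct the markets that force the dependence on $m$.

### 3.1 A simple bound

**Observation 2.** *Fix a menu and an item $j$. Weakly raise the values of the bundles containing $j$, and leave the other values unchanged. If the buyer's new choice omits $j$, then it equals her old choice.*

*Proof.* The new choice has the same utility as before, so the maximum utility is unchanged and the new choice is an old maximizer. Every old maximizer is still a maximizer. Hence the new choice is the first of the old maximizers. □

The next bound is a standard equal-revenue argument in the spirit of [2].

**Proposition 3.** *Under the hypothesis of Theorem 1, $K\ge\frac\alpha4\log h$.*

*Proof.* Let $n=1$, and let only item 1 have value. Its value is $a$ with probability $h^{-1/2}$ and $0$ otherwise. Here $a=h/2^s$ for an unknown integer $0\le s\le\frac12\log h$. Each of these markets has $W=R^{st}=ah^{-1/2}\ge1$.

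Fix the seller's coins. By Observation 2, until item 1 is sold the run agrees with the run in which all values are zero. Let $\pi_t$ be the least price of a bundle containing item 1 on day $t$ of that run. Only the buyer of item 1 can pay anything, so the expected revenue is at most $h^{-1/2}\sum_{t:\pi_t\le a}\pi_t$. Dividing by $ah^{-1/2}$ and summing over the candidates $a$ gives at most $\sum_t\sum_{a\ge\pi_t}\pi_t/a\le2K$. There are at least $\frac12\log h$ candidates. Averaging over the coins completes the proof. □

### 3.2 Proof of Theorem 1

Let $L=\lfloor\frac14\log m\rfloor$, and let $k$ be an integer with $3\le k\le L/16$. Put

$$n=4^L,\qquad N=Kn,\qquad \eta=2^{1-k},\qquad \beta=\frac{2km}{nL}.$$

Since $m\ge16^L$, we have $\beta\ge L2^L$.

As in [2, Section 4], we draw the market from a prior. Each item has an independent hidden *scale* $a_j$, which is the same for all buyers. It equals $2^s$ with probability $2^{-s-1}$ for $s=1,\dots,L$, and equals $0$ otherwise. Thus $E[a_j]=L/2$ and $\Pr[a_j=0]\ge1/2$. For every $\pi\in[0,\infty]$,

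$$E\big[a_j\mathbf 1\{\eta a_j\le\pi\le a_j\}\big]\le\frac k2\,\mathbf 1\{0<\pi\le2^L\}.\tag{1}$$

Each buyer has an *intensity* $\theta$. She draws a set $C$ that contains each item independently with probability $\theta/(nL)$. She sets $x_j=a_j$ for $j\in C$ and $x_j=\eta a_j$ for $j\notin C$. We define two i.i.d. markets $F_a$.

- In the **additive market**, $\theta=L$ and $v(S)=x(S)$.
- In the **XOS market**, $\theta=2^s$ with probability $2^{-s}$ for $s=1,\dots,L$, and $\theta=0$ otherwise. The buyer also draws an independent $\xi$ uniformly from $[0,\beta]$, and
$$v(S)=\max\{\beta\theta,\ \xi+x(S)\}\qquad\text{for }S\ne\emptyset.$$

The second valuation is XOS, because it is the maximum over $j$ of the additive valuations $\beta\theta\mathbf 1\{j\in S\}$ and $\xi\mathbf 1\{j\in S\}+x(S)$. In both markets $E[\theta]=L$ and $\theta/(nL)\le\eta$. No single item is worth more than $\beta2^L\le m$.

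The outline is as follows. An informed seller earns about $mL$. An uninformed seller must offer each item at a price close to its scale for about a day, and there are $L$ scales to try. In the XOS market the buyer can also get $\beta\theta$ from the cheapest bundle, and little of this can be charged because $\theta$ has an equal-revenue distribution. She attends to the item values only when she can take goods worth about $\beta\theta$. The seller therefore cannot search through the scales without giving up his stock cheaply.

**Lemma 4.** *In both markets, $E_a[R^{st}(F_a)]\ge mL/16$.*

*Proof.* Price item $j$ at $a_j/2$, and withhold the items with $a_j=0$. Let $P$ be the day's revenue. Consider a buyer who finds the set $R$ on sale, and let $G=a(C\cap R)/2$. Since $\eta<1/2$, the unique maximizer of $x(S)-a(S)/2$ over $S\subseteq R$ is $C\cap R$. An additive buyer therefore pays $G$, and so does an XOS buyer whenever $G>\beta\theta$. In all cases she pays at least $G-\beta\theta$.

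Each item lies in $C$ with probability $1/n$, independently of $a$ and $R$. Also $a(R)\ge a([m])-2P$. Summing over the $n$ buyers gives

$$E[P]\ge\tfrac12\big(mL/2-2E[P]\big)-n\beta L.$$

Since $n\beta L=2km\le mL/8$, the lemma follows. □

Now fix a posted-menu mechanism and number the buyers $t=1,\dots,N$. Let $S_t$ be the bundle bought by buyer $t$, and put $V=E\sum_tx_t(S_t)$. From here on, all expectations include the draw of $a$. Write $V=\sum_jV_j$, where $V_j$ is the contribution of item $j$.

Fix an item $j$. Its *reference run* is obtained by replacing $a_j$ with $0$ and keeping all other randomness. Suppose that buyer $t$ faces the menu of the reference run, but her coordinate $x_{tj}$ is changed to $y$. Let $\pi_t$ be the infimum of the $y\ge0$ for which she takes $j$, with $\pi_t=\infty$ if there is none.

**Lemma 5.** *In both markets,*

$$V_j\le\eta L+\frac k{2nL}\,E\sum_t\theta_t\mathbf 1\{0<\pi_t\le2^L\}.$$

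*Proof.* Condition on all randomness except $a_j$ and the events $j\in C_t$. This fixes the reference run and all the $\theta_t$ and $\pi_t$. By Observation 2 and induction, the true run agrees with the reference run until $j$ is sold. By the same observation, if $j$ is still unsold, buyer $t$ takes it when $x_{tj}>\pi_t$. She leaves it when $x_{tj}<\pi_t$.

Condition also on $a_j$, and let $\tau$ be the first $t$ with $\pi_t<\eta a_j$, if there is one. Since $\eta a_j\le x_{tj}\le a_j$, the item can be sold only at time $\tau$ or at a time $t$ with $\eta a_j\le\pi_t\le a_j$.

A sale with $j\notin C_t$ contributes $\eta a_j$. The event $j\in C_t$ has conditional probability $\theta_t/(nL)\le\eta$. So the conditional expected contribution of $j$ is at most

$$\eta a_j+\eta a_j+\sum_t\frac{\theta_t}{nL}\,a_j\mathbf 1\{\eta a_j\le\pi_t\le a_j\},$$

where the second term covers a sale at time $\tau$ with $j\in C_\tau$. Now average over $a_j$ and apply (1). □

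In the additive market, no buyer pays more than $x_t(S_t)$. Lemma 5 therefore gives

$$\mathrm{Rev}\le V\le mL\Big(\eta+\frac{kK}{2L}\Big).\tag{2}$$

In the XOS market we gain another factor of $L$, by bounding the sum in Lemma 5 in terms of $V$ itself.

**Lemma 6.** *In the XOS market, $\mathrm{Rev}\le mL\big(2\eta+9kK/L^2\big)$.*

*Proof.* Call buyer $t$ *active* if $S_t\ne\emptyset$ and $\xi_t+x_t(S_t)>\beta\theta_t$. Let $Q=E\sum_t\theta_t\mathbf 1\{t\text{ is active}\}$. Since $\xi_t\le\beta$,

$$\beta Q\le N\beta+V.\tag{3}$$

We claim that for each item $j$,

$$E\sum_t\theta_t\mathbf 1\{0<\pi_t\le2^L\}\le2Q+N.\tag{4}$$

The reference run has the law of the true run conditioned on $a_j=0$, an event of probability at least $1/2$. So the buyers who are active in the reference run contribute at most $2Q$ to (4).

Consider a buyer $t$ who is inactive in the reference run and has $0<\pi_t\le2^L$. In that run, let $c_0$ be the least price of a nonempty bundle on her menu $c$. It is finite because $\pi_t$ is. Put

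$$U_0=\max\{0,\ \beta\theta_t-c_0\},\qquad U_1=\max_{S\ne\emptyset}\big(x_t(S)-c(S)\big).$$

Her maximum utility is $\max\{U_0,\xi_t+U_1\}$. As she is inactive, $\xi_t+U_1\le U_0$.

If $\xi_t+U_1+y<U_0$, then raising $x_{tj}$ from $0$ to $y$ does not change her set of maximizers. Her choice is then unchanged, and it omits $j$ because $\pi_t>0$. Hence $\pi_t\ge U_0-U_1-\xi_t$, and

$$\xi_t\in[\,U_0-U_1-2^L,\ U_0-U_1\,].$$

The variable $\xi_t$ is independent of her menu, of $\theta_t$ and of $x_t$. Given these, the displayed event has probability at most $2^L/\beta\le1/L$. Since $E[\theta_t]=L$, the inactive buyers contribute at most $N$. This proves (4).

Sum Lemma 5 over the items, and use $km/(2nL)=\beta/4$ together with (4) and (3). We obtain

$$V\le\eta mL+\frac\beta4(2Q+N)\le\eta mL+\frac V2+\frac34N\beta.$$

Thus $V\le2\eta mL+\frac32N\beta$.

It remains to bound the payments. An active buyer pays at most $\beta+x_t(S_t)$. An inactive buyer who buys something gets value $\beta\theta_t$, and every nonempty bundle gives her at least that. She therefore pays the least price $c_0$ of a nonempty bundle on her menu, and $c_0\le\beta\theta_t$. The menu is independent of $\theta_t$, and $\Pr[\theta_t\ge y]\le2/y$ for $y>0$. So the expectation of this payment is at most $2\beta$. Altogether,

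$$\mathrm{Rev}\le V+3N\beta\le2\eta mL+\tfrac92N\beta=2\eta mL+9kKm/L.\qquad\square$$

*Proof of Theorem 1.* Divide all values and prices by $m$, so that no single item is worth more than $1$. Each $F_a$ is now either $h$-bounded or has $R^{st}(F_a)\le W(F_a)<1$. By Lemma 4, a mechanism satisfying the hypothesis earns at least $\alpha(L/16-1)\ge\alpha L/32$ on average over $a$. By (2) and Lemma 6,

$$\alpha\le32\eta+\frac{16kK}{L}\quad\text{(additive)},\qquad\alpha\le64\eta+\frac{288kK}{L^2}\quad\text{(XOS)}.\tag{5}$$

Choose $k$, depending only on $\alpha$, so that $64\eta\le\alpha/2$. If $L\ge16k$, then (5) gives $K=\Omega(\log m)$ and $K=\Omega(\log^2m)$, respectively. Otherwise $m$ is bounded in terms of $\alpha$, and the same bounds follow from $K\ge1$. Proposition 3 supplies the term $\log h$. □

Taking $K=1$ and $k=\lceil2\log L\rceil+1$ in (5) gives a bound in the original model of [2], where both sellers face the same number of buyers.

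**Corollary 7.** *For all large $m$ there is an $n$ such that every one-day posted-menu mechanism earns only an $O(\log\log m/\log^2m)$ fraction of $R^{st}(F)$ on some $2$-bounded market $F$ of $n$ i.i.d. XOS buyers.*

## 4 An upper bound for arbitrary distributions

**Theorem 8.** *Let $\epsilon\in(0,1)$. There are deterministic mechanisms, depending only on $m,h,\epsilon$ and posting one common item price per day, that earn at least $(1-\epsilon)W(F)$:*

1. *on every $h$-bounded submodular market, in $O\big(\epsilon^{-2}\log(hm/\epsilon)\big)$ days;*
2. *on every $h$-bounded subadditive market, in $O\big(\epsilon^{-1}\log h+\epsilon^{-2}\log^2(m/\epsilon)\big)$ days.*

By Theorem 1, both bounds are optimal up to a constant factor for each fixed $\epsilon$. We prove the guarantee $(1-6\epsilon)W(F)$, and the theorem follows by rescaling $\epsilon$.

### 4.1 The mechanisms

A *sweep* with parameters $(H,\delta,T)$ lasts $T$ days. On its day $t$, every unsold item costs $p_t=H(1+\delta)^{-t}$. Put

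$$r=\lceil1/\epsilon\rceil,\qquad q_0=\lceil\log_{1+\epsilon}(hm/\epsilon)\rceil,\qquad q=\lceil\log_{1+\epsilon}(4m^2/\epsilon)\rceil.$$

The *One-Sweep* mechanism, for submodular buyers, is the sweep $(h,\epsilon/r,rq_0)$.

The *Two-Sweep* mechanism, for subadditive buyers, begins with the fast sweep $(h,\epsilon,q_0)$. If nothing is sold, it stops. Otherwise it ends the fast sweep after the first day with a sale. If $p$ was the price on that day, it then runs the slow sweep $(4mp,\epsilon/q,q^2)$.

The durations are as claimed. Since $(1+\epsilon/s)^s\ge1+\epsilon$ for $s\ge1$, One-Sweep and a completed fast sweep end at a price of at most $\epsilon/m$. The slow sweep ends at a price of at most $\epsilon p/m$.

### 4.2 Bounding the performance of the mechanisms

Let $P_j$ be the price at which item $j$ is sold, with $P_j=0$ if it is unsold. Thus $\mathrm{Rev}=E[P([m])]$.

Draw *ghost* valuations $g_i\sim F_i$ independently of each other and of the run. Let $O_1,\dots,O_n$ be an optimal allocation to the ghosts. Each day, ghost $i$ is shown the same items and price as that day's real buyer from $F_i$. She names a smallest utility-maximizing bundle but removes nothing. Let $Y_i$ be the total price of the bundles she names over all days.

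A real buyer's valuation is independent of what she is shown, and so is the ghost's. The two have the same distribution, and the ghost breaks ties toward lower payments. Hence

$$E\sum_iY_i\le\mathrm{Rev}.\tag{6}$$

Now fix a run and one ghost, and drop the index $i$. On day $t$ of a sweep, let $R_t$ be the set she is shown and $D_t$ the bundle she names. Put $y_t=p_t|D_t|$ and $u_t=g(D_t)-y_t$. Let $R_0$ be the stock at the start of the sweep, and put $p_0=H$, $D_0=\emptyset$ and $u_0=0$. The sets $R_t$ decrease with $t$.

Say that the sweep *starts above* $g$ if $g(\{j\})\le H$ for all $j$. In that case subadditivity makes $D_0$ an optimal bundle at price $p_0$.

**Lemma 9.** *If the sweep starts above $g$, then $u_t\le\delta\sum_{s\le t}y_s$. Consequently, for every $t\ge0$ and $S\subseteq R_t$,*

$$g(S)\le p_t|S|+u_t\le p_t|S|+\delta Y.$$

*Proof.* The bundle $D_t$ is contained in $R_{t-1}$, and $p_{t-1}=(1+\delta)p_t$. Therefore

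$$u_{t-1}\ge g(D_t)-p_{t-1}|D_t|=u_t-\delta y_t.$$

Summing over days proves the first claim. The second follows from the optimality of $D_t$. □

**Lemma 10.** *If the slow sweep starts above $g$, then every $S\subseteq R_0$ satisfies*

$$g(S)\le e^\epsilon P(S)+\frac{\epsilon p}m|S|+\epsilon Y.$$

*Proof.* For $0\le\ell<q$, let $S^\ell$ be the items of $S$ sold on days $\ell q+1,\dots,(\ell+1)q$ of the sweep. Let $S^q$ be those never sold. Then $S^\ell\subseteq R_{\ell q}$ for every $\ell$. By subadditivity and Lemma 9,

$$g(S)\le\sum_{\ell=0}^q\big(p_{\ell q}|S^\ell|+u_{\ell q}\big).$$

For $\ell<q$ and $j\in S^\ell$ we have $p_{\ell q}\le(1+\epsilon/q)^qP_j\le e^\epsilon P_j$. The last price is at most $\epsilon p/m$. Finally, $u_0=0$, and each of the other $q$ utilities is at most $\epsilon Y/q$. □

A submodular ghost's utility need not be counted once per price level. This is the source of the gap between $\log m$ and $\log^2m$.

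**Lemma 11.** *Under One-Sweep, every submodular ghost and every set $S$ satisfy*

$$g(S)\le e^\epsilon\Big(P(S)+\frac\epsilon m|S|+\epsilon Y\Big).$$

*Proof.* Some residue class of days modulo $r$ has $\sum y_t\le Y/r\le\epsilon Y$. Let its days be $t_1<t_2<\cdots$, and put $t_0=0$. Call these days *checkpoints*. The price falls by a factor of at most $e^\epsilon$ from each checkpoint to the next, and from the last checkpoint to the end. By the optimality of $D_{t_\ell}$,

$$g(\{j\}\mid D_{t_\ell})\le p_{t_\ell}\qquad\text{for all }j\in R_{t_\ell}.\tag{7}$$

Let $D=\bigcup_\ell D_{t_\ell}$. Since $D_{t_\ell}\subseteq R_{t_{\ell-1}}$, submodularity and (7) give

$$g(D)\le\sum_{\ell\ge1}g(D_{t_\ell}\mid D_{t_{\ell-1}})\le\sum_{\ell\ge1}p_{t_{\ell-1}}|D_{t_\ell}|\le e^\epsilon\epsilon Y.$$

If item $j$ is sold, apply (7) at the last checkpoint strictly before the day of its sale. By submodularity, $g(\{j\}\mid D)\le e^\epsilon P_j$. If it is unsold, the final checkpoint gives $g(\{j\}\mid D)\le e^\epsilon\epsilon/m$. The lemma follows from $g(S)\le g(D)+\sum_{j\in S}g(\{j\}\mid D)$. □

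*Proof of Theorem 8.* For part 1, apply Lemma 11 to each $g_i$ and $O_i$. The bundles are disjoint, so summing and using (6) gives $W\le e^\epsilon((1+\epsilon)\mathrm{Rev}+\epsilon)$. As $W\ge1$, we get $\mathrm{Rev}\ge(1-3\epsilon)W$.

For part 2, we claim that every ghost $g$, with her bundle $O$, satisfies

$$g(O)\le e^\epsilon P(O)+2\epsilon Y+\frac{\epsilon|O|}m\big(1+P([m])\big).\tag{8}$$

If nothing is sold, this follows from Lemma 9 on the last day of the fast sweep.

Otherwise the first sale occurs at a price $p\le P([m])$. All items were available throughout the preceding day, which may be day $0$. By Lemma 9,

$$g(S)\le(1+\epsilon)p|S|+\epsilon Y\qquad\text{for all }S\subseteq[m].\tag{9}$$

Suppose first that $g(\{j\})>4mp$ for some $j$. Then (9) with $S=\{j\}$ gives $\epsilon Y\ge2mp$. Applying (9) with $S=O$ now gives $g(O)\le2\epsilon Y$.

If there is no such $j$, the slow sweep starts above $g$. Apply (9) to the items of $O$ sold in the fast sweep, each of which has $P_j=p$. Apply Lemma 10 to the rest of $O$. Subadditivity then gives (8).

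Summing (8) over the ghosts and using (6),

$$W\le(e^\epsilon+3\epsilon)\mathrm{Rev}+\epsilon\le(1+5\epsilon)\mathrm{Rev}+\epsilon.$$

As $W\ge1$, we get $\mathrm{Rev}\ge(1-6\epsilon)W$. □

## 5 An upper bound for monotone hazard rate distributions

### 5.1 The environment

There is now one day, with $n$ i.i.d. buyers. Let $W_s$ be the optimal expected welfare of $s$ such buyers. Let $W_s(A)$ be the same quantity when only the items in $A$ are available. The market is $h$-bounded, so $W_n\ge1$.

We call a random variable *MHR* if it has the law of $\psi(X)$, where $X$ is a standard exponential variable and $\psi:[0,\infty)\to[0,\infty)$ is continuous, concave and non-decreasing. For a distribution with a density this is the usual condition, with $\psi$ the inverse of the cumulative hazard. The following standard facts are proved in the appendix.

**Lemma 12.** *Let $x=\psi(X)$ be MHR, let $2\le d\le n$, and put $z=\psi(\ln d)$.*

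1. *There is an event of probability exactly $1/d$ on which $x\ge z$.*
2. *The expected maximum of $n$ independent copies of $x$ is at most $z(1+\ln n)/\ln d$.*
3. *For $\tau\ge0$, $E[((x-\tau)^+)^2]\le2E[x]\,E[(x-\tau)^+]$.*

A buyer is *additive subject to* a downward-closed family $\mathcal I$ of feasible sets if $v(S)=\max\{x(I):I\subseteq S,\ I\in\mathcal I\}$.

The family has *correlation gap at most $\kappa$*, where $\kappa\ge1$, if the following holds for all weights $w\ge0$ and all $y$ in the convex hull of the indicator vectors of $\mathcal I$. Draw a set containing each $j$ independently with probability $y_j$. Then its heaviest feasible subset has expected weight at least $\sum_jw_jy_j/\kappa$. Every matroid has correlation gap at most $e/(e-1)$; see [19].

### 5.2 The mechanism

The *Price-or-Fee* mechanism runs one of two branches, each with probability $1/2$. It depends only on $n,m,h$.

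The **price branch** divides the buyers into $K$ days of $\lfloor n/K\rfloor$ buyers and runs Two-Sweep. Since $W_1\ge W_n/n\ge1/n$, each day's market is $hn$-bounded when money is measured in units of $1/n$. Provided that $K\le n$, Theorem 8 gives revenue at least

$$(1-\epsilon)W_{\lfloor n/K\rfloor},\qquad\text{with }K=O\big(\epsilon^{-1}\log(hn)+\epsilon^{-2}\log^2(m/\epsilon)\big).\tag{10}$$

We take $\epsilon=1/2$ in (10).

The **fee branch** uses the parameters

$$d=\lfloor n^{1/4}\rfloor,\qquad f_*=\frac1{32n},\qquad\Lambda=\lceil\log(32hmn)\rceil.$$

It charges $f+f_*|S|/m$ for each nonempty bundle $S$. The entry fee $f$ starts at $2^\Lambda f_*\ge hm$. The buyers are divided into $\lfloor n/d\rfloor$ blocks of size $d$. A block is *slow* if fewer than $d/24$ of its buyers make a purchase. After a slow block the fee is halved, unless it already equals $f_*$, in which case the branch stops.

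Because each item has a positive price, every bundle bought in the fee branch is feasible.

### 5.3 Bounding the performance of the mechanism

**Theorem 13.** *There is an absolute constant $n_0$ with the following property. Consider an $h$-bounded market of $n\ge\max\{n_0,\log^5(hm)\}$ i.i.d. buyers. Suppose that they have independent MHR item values and are additive subject to a family with correlation gap at most $\kappa$. Then Price-or-Fee earns at least $W_n/(11000\kappa)$.*

We have not optimized the constants. The idea is that the items sold in one block were available to the preceding block. If they were valuable, that block paid a high fee. This reasoning fails only for the first block and after the few slow blocks, and the price branch covers those.

Write $\varphi(R)=E[v(R)]$, and let $z_j$ be the quantity $z$ of Lemma 12 for item $j$. The next lemma is proved in the appendix.

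**Lemma 14.** *If $\varphi(R)>0$, then $\Pr[v(R)>\varphi(R)/2]\ge1/12$.*

**Lemma 15.** *If $A$ is a union of at most $d$ disjoint feasible sets, then $z(A)\le2\kappa W_d(A)$.*

*Proof.* Take $d$ buyers. By Lemma 12, we can mark each buyer–item pair independently with probability $1/d$, so that a buyer marked for $j$ has $x_j\ge z_j$. Give each $j\in A$ to a uniformly random buyer marked for it, if there is one.

A fixed buyer receives the items of $A$ independently, each with probability $y=(1-(1-1/d)^d)/d$. We have $\frac1{2d}\le y\le\frac1d$, so the vector $y\mathbf 1_A$ lies in the convex hull of $\mathcal I$. Her expected value is thus at least $y\,z(A)/\kappa$. Sum over the $d$ buyers. □

*Proof of Theorem 13.* We have $\log(hmn)=O(n^{1/5})$, so $K(\Lambda+1)d=O(n^{17/20})$. For large $n_0$ this is at most $n$. By (10), the price branch then earns at least $W'/2$, where $W'=W_{(\Lambda+1)d}$.

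In the fee branch, let $f_b$ be the fee in block $b$ and $\Pi_b$ the revenue of that block. Let $A_b$ be the items sold in it and $R_b$ the items left after it. Put $\Pi=\sum_b\Pi_b$. Call a run *good* if every slow block $b$ has $\varphi(R_b)<4f_b$.

We first bound the probability of a bad run. Suppose that a buyer in block $b$ finds a set $R$ with $\varphi(R)\ge4f_b$. By Lemma 14, with probability at least $1/12$ she has $v(R)>2f_b\ge f_b+f_*$, and so she buys. Give a buyer a score of $1$ if she buys or finds $\varphi(R)<4f_b$, and a score of $0$ otherwise. Each score has conditional mean at least $1/12$ given the past.

If $\varphi(R_b)\ge4f_b$, then by monotonicity of $\varphi$ the total score of block $b$ equals its number of purchases. By the Azuma–Hoeffding inequality, block $b$ is slow with $\varphi(R_b)\ge4f_b$ with probability at most $e^{-d/288}$. So the run is good with probability at least $1-ne^{-d/288}\ge1/2$.

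Fix a good run. Every executed block has $\varphi(R_b)\le8f_b$. Before any halving, this holds because $\varphi\le hm$. Afterwards it follows from the condition at the most recent earlier slow block, whose fee was $2f_b$. Hence every block that is not slow satisfies

$$d\,\varphi(R_b)\le8df_b\le192\,\Pi_b.\tag{11}$$

Let $R$ be the set left at the end, and let $A=[m]\setminus R$. If the branch stopped at the fee $f_*$, then $n\varphi(R)<1/8$. Otherwise at least $\lfloor n/d\rfloor-\Lambda\ge n/(2d)$ blocks were not slow, and (11) applies to each. In both cases,

$$n\varphi(R)\le384\,\Pi+1/8.$$

Next we bound $z(A)$. If block $b-1$ was not slow, Lemma 15 and (11) give

$$z(A_b)\le2\kappa W_d(A_b)\le2\kappa d\,\varphi(R_{b-1})\le384\kappa\,\Pi_{b-1}.$$

There are at most $\Lambda+1$ other executed blocks. Their sets $A_b$ are disjoint and can be allocated to disjoint groups of $d$ buyers. So their values $W_d(A_b)$ sum to at most $W'$. By Lemma 15,

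$$z(A)\le384\kappa\,\Pi+2\kappa W'.$$

Now consider $n$ fresh buyers, and split each of their optimal bundles between $R$ and $A$. For large $n_0$ we have $(1+\ln n)/\ln d\le5$. Subadditivity and Lemma 12 give

$$W_n\le n\varphi(R)+5z(A)\le\tfrac18+2304\kappa\,\Pi+10\kappa W'.$$

This holds for every good run, and good runs have probability at least $1/2$. Since $W_n\ge1$,

$$\tfrac78W_n\le4608\kappa\,E[\Pi]+10\kappa W'\le9216\kappa\cdot\frac{E[\Pi]+W'/2}2.$$

The last fraction is at most the revenue of Price-or-Fee, which proves the theorem. □

When buyers greatly outnumber items, the price branch suffices alone. It then needs neither independence across items nor a feasibility structure.

**Corollary 16.** *Fix $\gamma\in(0,1)$. Consider an $h$-bounded market of $n$ i.i.d. subadditive buyers with $m\log h\le n^\gamma$, in which each $v(\{j\})$ is MHR. The price branch with $\epsilon=1/\ln n$ earns $(1-\gamma-o(1))W_n$ as $n\to\infty$.*

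*Proof.* In (10) we have $Km\le n^{\gamma+o(1)}$. Put $s=\lfloor n/(Km)\rfloor$, and define the $z_j$ using $d=\lfloor s/\ln n\rfloor\ge n^{1-\gamma-o(1)}$. Assigning each item its own group of $s$ buyers shows that $W_{\lfloor n/K\rfloor}\ge(1-1/n)\sum_jz_j$. By subadditivity and Lemma 12, $W_n\le\sum_jz_j(1+\ln n)/\ln d$. □

## A Missing proofs

### A.1 Proof of Lemma 12

For part 1, take the event $X\ge\ln d$.

For part 2, the maximum of $n$ standard exponentials has mean at most $1+\ln n$. By Jensen's inequality, the expected maximum of the copies of $x$ is at most $\psi(1+\ln n)$. A nonnegative concave function satisfies $\psi(\lambda u)\le\lambda\psi(u)$ for $\lambda\ge1$, which gives the bound.

For part 3, take $s\ge0$ with $\Pr[x>s]>0$, and let $u=\inf\{u':\psi(u')>s\}$. Conditioned on $x>s$, the variable $X$ has the law of $u+X'$, where $X'$ is a standard exponential. If $u>0$, then $\psi(u)=s$, and the subadditivity of $\psi$ gives $\psi(u+X')-s\le\psi(X')$. If $u=0$, the same inequality is trivial. Hence $E[(x-s)^+]\le E[x]\Pr[x>s]$ for all $s\ge0$. Integrating over $s\ge\tau$ gives

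$$\tfrac12E[((x-\tau)^+)^2]\le E[x]\,E[(x-\tau)^+].\qquad\square$$

### A.2 Proof of Lemma 14

Let $Z=v(R)$, and let $Z_j=v(R\setminus\{j\})$ for $j\in R$. The item values are independent and $Z_j$ does not depend on $x_j$. The Efron–Stein inequality [7, Theorem 3.1] therefore gives $\operatorname{Var}Z\le\sum_jE[(Z-Z_j)^2]$.

If $\{j\}$ is infeasible, then $Z=Z_j$. Otherwise $Z-Z_j=(x_j-\tau_j)^+$ for some $\tau_j\ge0$ that depends only on the other item values, and $E[x_j]\le E[Z]$. By part 3 of Lemma 12,

$$\operatorname{Var}Z\le2E[Z]\cdot E\sum_j(Z-Z_j).$$

Fix an optimal feasible subset of $R$. Only its items contribute to the sum, and each such item $j$ contributes at most $x_j$. So $\sum_j(Z-Z_j)\le Z$, and $E[Z^2]\le3E[Z]^2$. The Paley–Zygmund inequality now gives

$$\Pr\big[Z>E[Z]/2\big]\ge\frac{E[Z]^2}{4E[Z^2]}\ge\frac1{12}.\qquad\square$$
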